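# Number variance and separation of scales in the Sachdev-Ye-Kitaev model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Sachdev-Ye-Kitaev (SYK) model with $N$ Majorana fermions and $M=\binom Nq$ Gaussian couplings, for fixed even $q\ge4$ and $N\to\infty$, in units where the spectrum has variance one. We prove a central limit theorem for the number of levels in an interval. For a window that shrinks to a point $x$ and contains $\bar n$ levels on average, the number variance is $((1-x^2)^2+o(1))\,\bar n^2/2M$. This holds for sharp windows much longer than $N^{-1/2}$ and for smooth windows of width at least $N^{\epsilon-(q+1)/2}$. For arbitrarily short windows at distance at least $N^{-1/4}$ from the origin, we compute the contribution of the diagrams with any fixed number of cross links. The same formula is then a lower bound, so for $x\ne\pm1$ random matrix rigidity fails once $\bar n\gg\sqrt{M\log M}$. We also bound the number of modes needed to unfold the spectrum. Random matrix statistics for the unfolded levels are not proved.

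## 1 Introduction

The SYK Hamiltonian has exponentially many levels but only $M=\binom Nq$ random parameters. As a result its levels move collectively from one realization to another, and their correlations depart from random matrix theory (RMT) at long range [1, 2].

Jia and Verbaarschot [3] analyzed this effect using moments, a $\sigma$-model and exact diagonalization. They identified the leading mode as a dilation $x_j\to(1+\xi)x_j$. It gives a number variance $\bar n^2/2M$ and a Thouless scale of about $M^{1/2}$ level spacings. They described further modes by an expansion in orthogonal polynomials, related them to chord diagrams with more cross links, and argued that about $N$ of them matter. They asked for estimates valid for all chord diagrams, and for an explanation of the separation between these modes and the short-wavelength fluctuations. Berkooz, Brukner, Narovlansky and Raz [4] developed the expansion further at the level of moments. Their leading term contains the energy dependence found below.

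The closest rigorous results are the following.

- Feng, Tian and Wei [5] proved a central limit theorem for a fixed test function that is a polynomial, or is Lipschitz with uniformly continuous derivative. They left open the number of levels in an interval.
- Benigni and Cipolloni [6] proved a local law, which also allows growing $q$. For fixed $q$ it counts levels with relative accuracy $N^{-1/2+\epsilon}$, and it gives the form factor up to times of order $\sqrt{\log N}$.
- Kamijima, Nakajima, Noda and Sasaya [7] used the Wiener chaos expansion to prove a central limit theorem for the high-temperature partition function.

These results do not determine the number variance, because the fluctuations to be measured have relative size $N^{-q/2}$.

The goal of this paper is to prove the quadratic law and to compute the higher terms of the expansion, including in windows as short as a level spacing. There are three steps. First, we sum all chord diagrams at times up to $c\sqrt N$. Second, we show that the form factor is smaller than any power of $N$ from then until $cN^{(q+1)/2}$, which is the separation of scales. Third, we use the homogeneity of the Hamiltonian in the couplings to show that, away from the origin, diagrams with up to $cN$ cross links have no appreciable structure on finer scales either.

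The model is defined in section 2 and the results are stated in section 3. Short times are treated in section 4 and long times in section 5. The theorems are proved in section 6, and section 7 lists what remains open. Appendix A contains three estimates in the Clifford algebra.

## 2 The SYK model

Fix an even $q\ge4$, and let $N$ be even and large. The Majorana matrices satisfy $\{\gamma_i,\gamma_j\}=2\delta_{ij}$. For $\mu=\{i_1<\dots<i_m\}$ put $X_\mu=i^{m(m-1)/2}\gamma_{i_1}\cdots\gamma_{i_m}$, and call $m$ its length. We write $\Gamma_\alpha=X_\alpha$ when $|\alpha|=q$. The Hamiltonian is
$$H=H(J)=M^{-1/2}\sum_{|\alpha|=q}J_\alpha\Gamma_\alpha ,$$
with independent standard Gaussian $J_\alpha$.

Let $\operatorname{tr}=2^{-N/2}\operatorname{Tr}$ and $\operatorname{tr}_+O=\operatorname{tr}(1+\gamma_c)O$, where $\gamma_c$ is the chirality matrix. As in [3] we consider one chirality block. It has dimension $D=2^{N/2-1}$ and eigenvalues $x_1\le\dots\le x_D$. Put
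$$\rho=\frac1D\sum_j\delta_{x_j},\qquad Z(z)=\operatorname{tr}_+e^{zH}.$$
We write $\rho_G$ for the standard Gaussian density, $\mathrm{He}_k$ for its monic orthogonal polynomials, and $\hat f(t)=\int f(x)e^{-itx}dx$.

The ensemble average is $\langle\cdot\rangle$, and $\|F\|_J=\langle|F|^2\rangle^{1/2}$. Let $[F]_k$ be the projection of $F$ onto the $k$-th Wiener chaos, which is spanned by the Wick products $:\!J_{\alpha_1}\cdots J_{\alpha_k}\!:$. The notations $[F]_{\le k}$ and $[F]_{\ge k}$ denote the corresponding sums. For an interval $I$, the mean and variance of the number of levels are
$$\bar n=D\langle\rho(I)\rangle,\qquad \Sigma^2(I)=\sum_{k\ge1}\Sigma_k^2(I),\qquad \Sigma_k(I)=D\,\|[\rho(I)]_k\|_J .$$
In a double-trace moment, the $k$-th chaos gives exactly the contractions with $k$ chords between the two traces. Thus $\Sigma_k^2$ is the contribution of the diagrams with $k$ cross links.

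The amplitudes of the collective modes are
$$\xi_k=\frac1{k!}[\operatorname{tr}_+H^k]_k .$$
We have $\xi_0=1$, $\xi_1=0$ and $\xi:=\xi_2=\frac1{2M}\sum_\alpha(J_\alpha^2-1)$. The variable $\sqrt{2M}\,\xi$ has variance one and converges to a standard Gaussian.

Constants $c,C>0$ depend only on $q$ unless indicated otherwise. We use two times and a small parameter,
$$t_0=a_1\sqrt N,\qquad T=a_2N^{(q+1)/2},\qquad \varepsilon_N=\exp(-cN^{1/(4q)}).$$
The small constants $a_1,a_2,a_3>0$ are chosen in this order in the proofs. Powers of $N$ are absorbed into $\varepsilon_N$ by decreasing $c$.

## 3 Collective fluctuations of the levels

The first theorem shows that the dilation accounts for the fluctuations of the level count.

**Theorem 1.**

(a) *With the supremum taken over all intervals,*
$$\Big\|\sup_I\Big|\rho(I)-\langle\rho(I)\rangle-\xi\int_I(y^2-1)\rho_G(y)\,dy\Big|\Big\|_J\le CN^{-(q+1)/2}.$$
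*In particular, for fixed $I=[a,b]$, the variable $\sqrt{2M}(\rho(I)-\langle\rho(I)\rangle)$ converges to a centered Gaussian of variance $(a\rho_G(a)-b\rho_G(b))^2$.*

(b) *If $I=I_N$ shrinks to a point $x$ and $\sqrt N|I|\to\infty$, then*
$$\Sigma^2=\frac{\bar n^2}{2M}\big((1-x^2)^2+o(1)\big).\tag{3.1}$$
*The same relation holds between the variance and the mean of $\sum_jg((x_j-x)/w)$, provided $g$ is a real Schwartz function with $\int g=1$, $w\to0$, and $w\ge N^{\epsilon-(q+1)/2}$ for a fixed $\epsilon>0$.*

(c) *Let $\bar x_j=\min\{y:\langle\rho((-\infty,y])\rangle\ge j/D\}$. For fixed $\epsilon>0$,*
$$\max_{\epsilon D\le j\le(1-\epsilon)D}|x_j-(1+\xi)\bar x_j|=O(N^{-(q+1)/2})\quad\text{in probability}.$$

The second theorem has no lower limit on the length of the window. Define
$$v_k=\frac{(q!)^{k/2}}{k!}\sum_{(m_{ij})}\frac1{\prod_{i<j}m_{ij}!}\bigg(\frac1{k!}\sum_{\pi\in S_k}\ \prod_{i<j,\ \pi(i)>\pi(j)}(-1)^{m_{ij}}\bigg)^2,\tag{3.2}$$
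where $(m_{ij})$ runs over the symmetric $k\times k$ matrices of nonnegative integers with zero diagonal and row sums $q$. We have $v_2=1/2$, and for $q=4$ also $v_3=\sqrt6$ and $v_4=509/72$. Matrices with even entries show that $v_k>0$ for all even $k$, and for all $k\ge2$ if $4$ divides $q$.

**Theorem 2.** *Let $I=I_N$ be intervals of positive length that shrink to a point $x$ at any rate. Suppose that $d=\min(1,\operatorname{dist}(I,0))\ge N^{-1/4}$. Then $\bar n=D|I|(\rho_G(x)+o(1))$, and for fixed $k,\ell\ge2$,*
$$\Sigma_k^2(I)=\frac{\bar n^2}{M^{k/2}}\big(v_k\mathrm{He}_k(x)^2+o(1)\big),\qquad \sum_{\ell\le j\le a_3Nd^2}\Sigma_j^2(I)\le C_{\ell,x}\frac{\bar n^2}{M^{\ell/2}}.$$
*In particular, $\Sigma^2(I)\ge((1-x^2)^2-o(1))\,\bar n^2/2M$.*

The RMT number variance grows like $\log\bar n$. For the windows of theorem 2 with $x\neq\pm1$, we get $\Sigma^2/\log\bar n\to\infty$ whenever $\bar n\gg\sqrt{M\log M}$. Up to the logarithm, the Thouless scale of [3] is therefore an upper limit on the range of RMT rigidity.

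The third theorem concerns unfolding of each realization. We expand in Hermite polynomials, the fixed-$q$ limit of the Q-Hermite polynomials used in [3]. The coefficients are $b_n=\operatorname{tr}_+\mathrm{He}_n(H)/n!$.

**Theorem 3.**

(a) *If $1\le\ell\le cN$, and $f\in L^1$ is continuous with $\hat f$ supported in $[-T,T]$, then*
$$\Big\|\rho(f)-\sum_{n<\ell}b_n\int f\,\mathrm{He}_n\,\rho_G\Big\|_J\le\big((C\ell/N)^{\ell/4}+\varepsilon_N\big)\|f\|_{L^1}.$$

(b) *For even $k$ with $2\le k\le N$ and for $0<\Delta\le1$,*
$$\int\Sigma_k^2([x,x+\Delta])\,dx\ge(D\Delta)^2N^{-Ck}.$$

By (a), a bounded number of modes describes the spectrum at resolution $1/T$ to any prescribed power of $1/N$. On the other hand, subtracting a polynomial of degree less than $k$ in $J$ leaves $\Sigma_k^2$ unchanged. By (b), such a subtraction needs degree at least of order $N/\log N$ to make the integrated variance subexponential when $D\Delta$ is exponentially large.

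## 4 Double-trace moments and short times

In this section we sum all diagrams with a given number of cross links.

**Proposition 4.** *For $k,\ell\ge0$ and complex $|z|\le t_0$,*
$$\|e^{-z^2/2}[Z(z)]_{\ge\ell}\|_J\le C_\ell M^{-\ell/4}|z|^\ell e^{C|z|^4/N},\tag{4.1}$$
$$\|e^{-z^2/2}[Z(z)]_k-\xi_kz^k\|_J\le C_kN^{-1}M^{-k/4}|z|^k(1+|z|^4)e^{C|z|^4/N}.\tag{4.2}$$
*Moreover, $[Z(z)]_1=0$, and $M^{k/2}\langle\xi_k^2\rangle\to v_k$ for fixed $k\ge2$.*

*Proof.* For a list $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_k)$ of $q$-sets, let $s(\boldsymbol\alpha)$ be the average of $\operatorname{tr}_+\Gamma_{\alpha_1}\cdots\Gamma_{\alpha_k}$ over all orderings. Then $|s|\le1$. Call the list closed if its symmetric difference is empty or is all of $\{1,\dots,N\}$. If it is not closed, then $s=0$.

Let $\beta_1,\beta_2,\dots$ be independent uniform $q$-sets. Wick's theorem gives
$$[Z(z)]_k=\frac{z^k}{k!M^{k/2}}\sum_{\boldsymbol\alpha}:\!J_{\alpha_1}\cdots J_{\alpha_k}\!:\sum_{m\ge0}\frac{(z^2/2)^m}{m!}\,\mathbb E_\beta\, s(\boldsymbol\alpha,\beta_1,\beta_1,\dots,\beta_m,\beta_m).$$
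Multiplication by $e^{-z^2/2}$ turns the sum over $m$ into
$$U(\boldsymbol\alpha,z)=\sum_{m\ge0}\frac{(z^2/2)^m}{m!}u_m,\qquad u_m=\mathbb E_\beta\sum_{Q\subset\{1,\dots,m\}}(-1)^{m-|Q|}s\big(\boldsymbol\alpha,(\beta_i,\beta_i)_{i\in Q}\big).$$
The function $U$ is symmetric in $\boldsymbol\alpha$ and vanishes unless $\boldsymbol\alpha$ is closed. By orthogonality of Wick products,
$$\|e^{-z^2/2}[Z(z)]_k\|_J^2=\frac{|z|^{2k}}{k!}M^{-k}\sum_{\boldsymbol\alpha}|U(\boldsymbol\alpha,z)|^2.\tag{4.3}$$

*Chords within a trace.* If some $\beta_i$ is disjoint from all the other sets, then $\Gamma_{\beta_i}$ commutes with the other factors and drops out. The alternating sum then vanishes.

Otherwise, form the intersection graph of $\beta_1,\dots,\beta_m$ and $\bigcup_j\alpha_j$, and two-color a spanning forest. One color class contains at least $m/2$ of the $\beta_i$, and each of these meets a set outside the class. Fix the class and condition on the sets outside it. These meetings are then independent events of probability at most $q^2(k+m)/N$. There are at most $2^m$ classes and $2^m$ terms in the alternating sum, so
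$$|u_m|\le4^m\big(q^2(k+m)/N\big)^{m/2}.$$
For $m=1$ we have directly $|u_1|\le2q^2k/N$.

Put $A=2q\sqrt e\,|z|^2/\sqrt N$. Since $(k+m)^m\le e^{k+m}m!$, the $m$-th term of $U$ is at most $e^{k/2}A^m/\sqrt{m!}$. Cauchy-Schwarz gives $\sum_mA^m/\sqrt{m!}\le\sqrt2e^{A^2}$. Hence
$$|U|\le\sqrt2\,e^{k/2+A^2},\qquad |U-s(\boldsymbol\alpha)|\le C_kN^{-1}(1+|z|^4)e^{A^2}.\tag{4.4}$$

*Cross links.* Let $p_k$ be the fraction of lists that are closed, so $p_1=0$. If $qk<N$, a closed list is contained in a set of size $qk/2$. Thus $p_k\le\binom N{qk/2}(qk/2N)^{qk}$. For all $k\ge1$ it follows that
$$p_k\le\min(1,eqk/2N)^{qk/2}.$$
Applying the isometry behind (4.3) to $U-s$ proves (4.2).

For $k\ge\ell$ we have $p_k\le(Ck/N)^{q\ell/2+k-\ell}$. By (4.3) and (4.4), the square of the left side of (4.1) is at most
$$2e^{2A^2}\sum_{k\ge\ell}\frac{(e|z|^2)^k}{k!}p_k\le C_\ell e^{2A^2}\frac{|z|^{2\ell}}{N^{q\ell/2}}\sum_{k\ge\ell}(k+1)^{q\ell/2}\Big(\frac{C|z|^2}N\Big)^{k-\ell}.$$
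This proves (4.1) if $a_1$ is small.

*The limiting variances.* We have $\langle\xi_k^2\rangle=(k!M^k)^{-1}\sum_{\boldsymbol\alpha} s(\boldsymbol\alpha)^2$. In all but $O_k(N^{qk/2-1})$ closed lists, every index that occurs does so exactly twice. The number of such lists with $|\alpha_i\cap\alpha_j|=m_{ij}$ is asymptotic to $N^{qk/2}/\prod_{i<j}m_{ij}!$. Their product is a phase, and exchanging adjacent factors $\Gamma_{\alpha_i},\Gamma_{\alpha_j}$ multiplies it by $(-1)^{m_{ij}}$. This gives (3.2). ∎

Decrease $a_1$ so that $C|z|^4/N\le|z|^2/4$ in proposition 4. Define the collective density
$$\rho^c(x)=\frac1{2\pi}\int_{-t_0}^{t_0}Z(it)e^{-itx}dt.$$
We integrate (4.1) and (4.2) over $z=it$, and use $\frac1{2\pi}\int(it)^ke^{-t^2/2-itx}dt=\mathrm{He}_k(x)\rho_G(x)$. This gives
$$\Big\|\sup_x\big|[\rho^c(x)]_{\ge\ell}\big|\Big\|_J\le C_\ell M^{-\ell/4},\tag{4.5}$$
$$\Big\|\sup_x\big|[\rho^c(x)]_k-\xi_k\mathrm{He}_k(x)\rho_G(x)\big|\Big\|_J\le C_kN^{-1}M^{-k/4}.\tag{4.6}$$
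For $k,\ell\ge1$ the same bounds hold for integrals over bounded intervals $I$, with the supremum taken over $I$. Indeed $|\hat 1_I(t)|\le2/|t|$, and (4.1) and (4.2) then contain a factor $|t|$.

## 5 Spectral form factor at long times

In this section we show that the spectrum has almost no Fourier components between $t_0$ and $T$.

**Proposition 5.** *For $t_0\le|t|\le T$ we have $\langle|Z(it)|^2\rangle\le\varepsilon_N$.*

We Fourier transform $e^{itH(J)}$ in the couplings and follow the Hamiltonian $H(p)$ of the dual variables, acting from the right. It grows until time $t_0$ and can decrease only slowly afterwards. This is a positive commutator argument in the sense of Mourre [8]. The use of right multiplication is suggested by Voiculescu's dual systems [9].

### 5.1 An almost positive commutator

Let $\Pi_\beta$ keep the monomials $X_\mu$ with $\mu\supset\beta$ and delete the others. On real linear combinations $B$ of the $\Gamma_\alpha$, define the norm
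$$\nu(B)=\max_{1\le b\le q}\Big\|\sum_{|\beta|=b}(\Pi_\beta B)^2\Big\|^{1/2},$$
where $\|\cdot\|$ is the operator norm. The identity $qB=\sum_j\Pi_jB$ and the term $b=q$ give, respectively,
$$\|B\|\le\sqrt N\,\nu(B),\qquad\operatorname{tr}B^2\le\nu(B)^2.\tag{5.1}$$
The following lemma is proved in appendix A.

**Lemma 6.**

(i) *If $O$ is a combination of monomials of length at most $k$, possibly with coefficients in an auxiliary matrix algebra, then $\|[B,O]\|\le Ck^{2q}\nu(B)\|O\|$.*

(ii) *For $h\in\mathbb R^M$ we have $\nu(H(h))\le CN^{-q/4-1/2}|h|$.*

(iii) *There is a constant $K_0$ with $\mathbb P(\nu(H(J))>K_0)\le e^{-N}$.*

Give the space of matrices the inner product $(O,O')=\operatorname{tr}O^*O'$, with norm $|\cdot|_2$. On it define
$$\Phi(O)=\frac1M\sum_\alpha\Gamma_\alpha O\Gamma_\alpha,\qquad Y(O)=\frac1{\sqrt N}\sum_j\gamma_jO\gamma_j.$$
The eigenvalues of $\Phi$ are the coefficients $T_\mu$ of [1, 3], and $YX_\mu=(-1)^{|\mu|}N^{-1/2}(N-2|\mu|)X_\mu$.

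The maps $O\mapsto\gamma_jO\gamma_j$ are commuting involutions. Their elementary symmetric polynomials satisfy $e_1e_m=(m+1)e_{m+1}+(N-m+1)e_{m-1}$, and $\Phi=e_q/M$. Therefore
$$\Phi=\delta\,P(Y),\qquad\delta=\frac{N^{q/2}}{q!M}\sim N^{-q/2},\tag{5.2}$$
where $P$ is monic of degree $q$, with coefficients bounded in $N$.

**Lemma 7.** *Fix $K$. Suppose $\nu(B)\le K$, and let $R$ be right multiplication by $B$. Put $\theta=c_KN^{1/(4q)-1/2}$ with $c_K$ small. Then $\operatorname{tr}e^{\pm2\theta B}\le2$, and for $|s|\le\theta$ and every matrix $\chi$,*
$$\operatorname{Re}\,(\chi,e^{sR}\Phi e^{-sR}\chi)\ge\delta\Big(\tfrac12|Y^{q/2}\chi|_2^2-C_K|\chi|_2^2\Big).$$

*Proof.* Constants in this proof may depend on $K$. Suppose an operator $F$ changes lengths only by even amounts of size at most $qn$. Then $u\mapsto e^{iuY}Fe^{-iuY}$ has exponential type at most $2qn/\sqrt N$. Bernstein's inequality gives
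$$\|[Y,F]\|\le2qnN^{-1/2}\|F\|.\tag{5.3}$$

Let $y_n=\|\operatorname{ad}_R^nY\|$. By (5.1) and (5.3), $y_1\le C$. Writing left and right multiplications as tensor factors gives
$$y_n=N^{-1/2}\Big\|\sum_j\gamma_j^{\mathsf T}\otimes\operatorname{ad}_B^n\gamma_j\Big\|.$$
The second factors have length at most $qn+1$. Lemma 6(i) and (5.1) give $y_{n+1}\le C\min(n^{2q},\sqrt N)\,y_n$, so $y_n\le(C\min(n^{2q},\sqrt N))^n$. Since $\min(n^{2q-1},\sqrt N/n)\le N^{1/2-1/(4q)}$, a small $c_K$ ensures
$$(2\theta)^ny_n/n!\le2^{-n}\qquad(n\ge1).\tag{5.4}$$

Write $e^{sR}Ye^{-sR}=Y+E$, where $E=\sum_{n\ge1}s^n\operatorname{ad}_R^nY/n!$. By (5.3) and (5.4),
$$\|\operatorname{ad}_Y^jE\|\le\sum_{n\ge1}(2qn)^j2^{-n}\le C_j\qquad(j\ge0).$$
By (5.2), $e^{sR}\Phi e^{-sR}=\delta P(Y+E)$. Every word in $P(Y+E)-Y^q$ has at most $q-1$ letters $Y$. Commuting these outwards gives a bounded number of terms $Y^aFY^b$ with $\|F\|\le C$, $a\le q/2$ and $b\le q/2-1$. For any $\eta>0$, each satisfies
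$$|(\chi,Y^aFY^b\chi)|\le C|Y^a\chi|_2|Y^b\chi|_2\le\eta|Y^{q/2}\chi|_2^2+C_\eta|\chi|_2^2.$$
Taking $\eta$ small proves the commutator bound.

Finally write $B=\sum_\alpha h_\alpha\Gamma_\alpha$, and let $\epsilon_j$ be independent uniform signs. Bonami's inequality [10] states that $\|Q\|_n\le(n-1)^{q/2}\|Q\|_2$ for $n\ge2$ and any polynomial $Q$ of degree $q$ in the signs. Thus
$$|\operatorname{tr}B^n|\le\mathbb E_\epsilon\Big(\sum_\alpha|h_\alpha|\prod_{j\in\alpha}\epsilon_j\Big)^n\le(Kn^{q/2})^n.$$
Together with (5.1), this shows that $|\operatorname{tr}B^n|$ obeys the same bound as $y_n$. Summing as in (5.4) gives $\operatorname{tr}e^{\pm2\theta B}\le2$. ∎

### 5.2 Proof of proposition 5

It suffices to take $t>0$. Let $\varphi$ be the square root of the Gaussian density of $J$, and let a tilde denote the unitary Fourier transform on $\mathbb R^M$. Then $\tilde\varphi^2$ is the density of $J/2$.

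Choose a smooth function $0\le\zeta(p)\le1$ that equals one where $\nu(H(p))\le K_0$ and vanishes where $\nu(H(p))\ge2K_0$. Define
$$\tilde\psi_0=\zeta\tilde\varphi,\qquad\psi_t(J)=e^{itH(J)}\psi_0(J).$$
By lemma 6(iii) and unitarity,
$$\int|\psi_t-e^{itH}\varphi|_2^2\,dJ\le e^{-N}.\tag{5.5}$$

*Support.* By (5.1) and lemma 6(ii),
$$\|e^{itH(J+iJ')}\|\le e^{t\|H(J')\|}\le e^{CtN^{-q/4}|J'|}.$$
By the Paley-Wiener-Schwartz theorem, the Fourier transform of $e^{itH(\cdot)}$ is supported in a ball of radius $CtN^{-q/4}$. On this ball, lemma 6(ii) gives $\nu(H(p))\le CtN^{-(q+1)/2}$. Hence for $t\le N^{(q+1)/2}$ the smooth function $\tilde\psi_t$ is supported in
$$G=\{p:\nu(H(p))\le K\},$$
where $K$ depends only on $q$. Fix $\theta$ by lemma 7 with this $K$.

*Weighted norm.* Put $B=H(p)$ and
$$\chi_t(p)=\tilde\psi_t(p)e^{-\theta B},\qquad\mathcal E(t)=\int|\chi_t|_2^2\,dp=\int\operatorname{tr}\big(\tilde\psi_t^*\tilde\psi_te^{-2\theta B}\big)dp.$$
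Lemma 7 gives $\mathcal E(0)\le2$. The evolution equation is $\partial_t\tilde\psi=-M^{-1/2}\sum_\alpha\Gamma_\alpha\partial_\alpha\tilde\psi$. This and Duhamel's formula give
$$\partial_t(\tilde\psi^*\tilde\psi)=-M^{-1/2}\sum_\alpha\partial_\alpha(\tilde\psi^*\Gamma_\alpha\tilde\psi),\qquad\partial_\alpha e^{-2\theta B}=-M^{-1/2}\int_{-\theta}^\theta e^{-(\theta+s)B}\Gamma_\alpha e^{-(\theta-s)B}ds.$$
Integrating by parts and applying lemma 7, we obtain
$$\mathcal E'(t)=-\int dp\int_{-\theta}^\theta(\chi_t,e^{sR}\Phi e^{-sR}\chi_t)\,ds\le-\theta\delta\int|Y^{q/2}\chi_t|_2^2\,dp+C\theta\delta\,\mathcal E(t).\tag{5.6}$$

*Times up to $t_0$.* Let $n=\lfloor N/8q\rfloor$. Wick's theorem gives $\langle\operatorname{tr}H^{2n}\rangle\le(2n-1)!!$. Replacing $e^{itH}$ by its Taylor polynomial of degree $n-1$ therefore changes $e^{itH}\varphi$ by a squared $L^2$ norm of at most
$$t^{2n}(2n-1)!!/(n!)^2\le(2et^2/n)^n\le e^{-n},$$
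if $t\le t_0$ and $a_1$ is small.

On $G$ we have $\theta\|B\|\le CN^{1/(4q)}$. Thus $\|e^{-\theta B}\|=e^{o(N)}$, and $e^{-\theta B}$ is within $e^{-cN}$ of its Taylor polynomial of degree $n-1$.

The Fourier transform does not change lengths of monomials. With (5.5), it follows that $\chi_t$ is within $e^{-cN}$ in $L^2$ of a function containing only lengths at most $2qn\le N/4$. On these lengths $|Y|\ge\sqrt N/2$, so $\delta Y^q\ge2^{-q}$. Now (5.6) gives $\mathcal E'\le-c\theta\mathcal E+e^{-cN}$, and hence
$$\mathcal E(t_0)\le Ce^{-c\theta t_0}.$$

*Times up to $T$.* Dropping the negative term in (5.6) gives
$$\mathcal E(t)\le C\exp(-c\theta t_0+C\theta\delta T)\qquad(t_0\le t\le T).$$
Since $\delta T\le Ca_2\sqrt N$, this is at most $\varepsilon_N$ when $a_2$ is small. By Cauchy-Schwarz and lemma 7,
$$|\operatorname{tr}_+\tilde\psi_t|^2\le4|\chi_t|_2^2\operatorname{tr}e^{2\theta B}\le8|\chi_t|_2^2.$$
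Plancherel's theorem and (5.5) give $\langle|Z(it)|^2\rangle\le16\mathcal E(t)+Ce^{-N}$. ∎

## 6 Number variance

In this section we compare $\rho$ with $\rho^c$ and prove the theorems.

### 6.1 Long windows and smooth windows

For continuous $f$ with $f,\hat f\in L^1$ we have $\rho(f)=\frac1{2\pi}\int\hat f(t)Z(it)dt$. Proposition 5 and $|Z(it)|\le1$ give
$$\|\rho(f)-\rho^c(f)\|_J\le\varepsilon_N\|f\|_{L^1}+\int_{|t|>T}|\hat f(t)|\,dt.\tag{6.1}$$

For a bounded interval $I$, Selberg's construction [11] gives continuous integrable functions $f_-\le1_I\le f_+$ such that $\hat f_\pm$ is supported in $[-T,T]$ and $\|f_\pm-1_I\|_{L^1}=2\pi/T$. For $|t|\ge t_0$ they satisfy $|\hat f_\pm(t)|\le2/|t|+2\pi/T\le1$. Since $\rho$ is positive,
$$\sup_I|\rho(I)-\rho^c(I)|\le\int_{t_0\le|t|\le T}|Z(it)|\,dt+\frac{2\pi}T\sup_x|\rho^c(x)|.\tag{6.2}$$
By proposition 5 and (4.5), the right side has norm at most $C/T$.

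*Proof of theorem 1.* We use the interval versions of (4.5) and (4.6). The first chaos of $\rho^c(I)$ vanishes. The second is $\xi\int_I\mathrm{He}_2\,\rho_G$ up to an error $O(N^{-1}M^{-1/2})$. The higher ones contribute $O(M^{-3/4})$. Both errors are $O(1/T)$, so (6.2) proves (a) for bounded intervals. Unbounded intervals follow by taking limits.

From (6.2) and (4.6) with $k=0$ we also get
$$\langle\rho(I)\rangle=\int_I\rho_G+O(|I|/N+1/T).\tag{6.3}$$
If $\sqrt N|I|\to\infty$, then $1/T=o(|I|M^{-1/2})$. Hence (a) and (6.3) give (3.1). For the smooth windows in (b), the right side of (6.1) is smaller than any power of $N$. The claim then follows from (4.5) with $\ell=3$ and (4.6) with $k=0,2$.

For (c), the points $\bar x_j$ lie in a fixed compact set, because $\langle\operatorname{tr}_+H^2\rangle=1$. By (6.3), $\langle\rho((-\infty,\bar x_j])\rangle=j/D+O(1/T)$. Fix $L>0$ and put $y_\pm=(1+\xi)\bar x_j\pm L/T$. Then (a) and (6.3) give
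$$\rho((-\infty,y_\pm])=j/D\pm\rho_G(\bar x_j)L/T+O(1/T)$$
in probability, uniformly in $j$. As $N\to\infty$, the error bound does not depend on $L$. So $y_-<x_j\le y_+$ holds for all these $j$, with probability close to one when $L$ is large. ∎

### 6.2 Arbitrarily short windows

The error in (6.2) does not decrease with $|I|$. For the low chaoses it can be replaced by one that does.

**Proposition 8.** *Let $N^{-1/4}\le d\le1$ and $k=\lfloor a_3Nd^2\rfloor$. Every bounded interval $I$ with $\operatorname{dist}(I,0)\ge d$ satisfies*
$$\|[\rho(I)-\rho^c(I)]_{\le k}\|_J\le\varepsilon_N|I|.$$

*Proof.* By the symmetry $J\to-J$, assume $I\subset[d,\infty)$. Let $F$ be a real polynomial in $J$ of degree at most $k$, with $\|F\|_J=1$. The signed measure $\mu=\langle F\rho\rangle$ has total variation at most one. By duality it suffices to show that it has a density $m$ on $(0,\infty)$ with
$$|m(x)-\langle F\rho^c(x)\rangle|\le\varepsilon_N\qquad(x\ge d).\tag{6.4}$$
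Since $k\ge c\sqrt N$, any fixed power of $N$ is at most $e^k$ for large $N$. The constants $C$ below are independent of $a_3$.

*Analyticity.* The Euler operator is $J\cdot\nabla=\mathcal N+\nabla^2$, where $\mathcal N$ multiplies the $j$-th chaos by $j$. The Laplacian maps chaos $j$ to chaos $j-2$. Taking adjoints for the Gaussian measure,
$$[\nabla^2,(\nabla^2)^*]=4\mathcal N+2M.$$
By induction, the squared norm of $\nabla^2$ on chaos $j$ is at most $j(M+2j)$. Hence $J\cdot\nabla$ has norm at most $3\sqrt{kM}$ on polynomials of degree at most $k$. With $v=\sqrt{k/M}$, exponentiation gives
$$\|F(e^{\pm iv}J)\|_J\le e^{3k}.$$

Since $H$ is linear in $J$, for real $\omega$ we can write
$$W(\omega):=\int_{(0,\infty)}y^{i\omega}\mu(dy)=\big\langle F(J)\,|J|^{i\omega}h_\omega(J/|J|)\big\rangle,\qquad|h_\omega|\le1.$$
Rotate the radial integration contour by the angle $v\operatorname{sign}\omega$. Cauchy-Schwarz then gives
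$$|W(\omega)|\le e^{-v|\omega|}\big\langle|F(e^{\pm iv}J)|\,e^{(1-\cos2v)|J|^2/2}\big\rangle\le\frac{e^{3k-v|\omega|}}{(2\cos2v-1)^{M/4}}\le e^{Ck-v|\omega|}.$$
By Mellin inversion, $\mu$ has the density $m(y)=(2\pi y)^{-1}\int W(\omega)y^{-i\omega}d\omega$, which is analytic for $|\arg y|<v$. For $x\ge d$, it satisfies $|m|\le e^{Ck}$ on the disc of radius $r=dv/4$ about $x$.

*Recovering the density from frequencies below $T$.* With $n=k+1$, put
$$\kappa(y)=\frac{\sin(3Ty/4)}{\pi y}\Big(\frac{\sin(Ty/4n)}{Ty/4n}\Big)^n.$$
Its Fourier transform lies in $[0,1]$, equals one on $[-T/2,T/2]$, and vanishes outside $[-T,T]$. Also
$$|y|^k|\kappa(y)|\le(4n/T)^k\min\big(T,\,4n/(Ty^2)\big).$$
Thus both the supremum and the integral of $|y|^k|\kappa(y)|$ are at most $(Ck/T)^k$, and convolution with $\kappa$ reproduces polynomials of degree less than $k$.

Let $Q$ be the Taylor polynomial of $m$ at $x$ of degree $k-1$. Cauchy's estimates show that $2e^{Ck}(2|y-x|/r)^k$ bounds $|m(y)-Q(y)|$ when $|y-x|\le r/2$, and bounds $|Q(y)|$ otherwise. The part of $\mu$ outside $|y-x|\le r/2$ contributes at most $(2/r)^k\sup_y|y|^k|\kappa(y)|$ to $\kappa*\mu(x)$. Since $\kappa*Q(x)=m(x)$, we conclude that
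$$|\kappa*\mu(x)-m(x)|\le\Big(\frac{Ck}{rT}\Big)^k.$$
Here $k/(rT)=4\sqrt{kM}/(dT)\le C\sqrt{a_3}$. For small $a_3$ the error is therefore at most $e^{-k}$.

Finally, $\kappa*\mu(x)=\langle F\,(\kappa*\rho)(x)\rangle$, and proposition 5 gives $\|\kappa*\rho(x)-\rho^c(x)\|_J\le\varepsilon_N$. This proves (6.4). ∎

*Proof of theorem 2.* For each fixed $k\ge0$, proposition 8 and (4.6) give
$$\Big\|[\rho(I)]_k-\xi_k\int_I\mathrm{He}_k\,\rho_G\Big\|_J\le C_k|I|N^{-1}M^{-k/4}.$$
The case $k=0$ gives $\bar n$. The cases $k\ge2$ give $\Sigma_k^2$, because $M^{k/2}\langle\xi_k^2\rangle\to v_k$. The bound on the sum follows from proposition 8 and (4.5). The last assertion is $\Sigma^2\ge\Sigma_2^2$. ∎

### 6.3 Unfolding

*Proof of theorem 3.* (a) We have $e^{-z^2/2}Z(z)=\sum_nb_nz^n$. Put $r=(\ell N)^{1/4}$, which is at most $t_0$ for $\ell\le cN$. Apply (4.1) to the full sum of chaoses on the circle $|z|=r$. Cauchy's estimates give $\|b_n\|_J\le C^\ell r^{-n}$. We claim that for all real $t$,
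$$\Big\|1_{|t|\le t_0}Z(it)-e^{-t^2/2}\sum_{n<\ell}b_n(it)^n\Big\|_J\le(C|t|/r)^\ell e^{-t^2/4}.$$
For $|t|\le r/2$ this follows by summing the tail of the series. For $|t|>r/2$ each of the two terms obeys the bound separately. Integrating over $t$ gives
$$\Big\|\sup_x\Big|\rho^c(x)-\rho_G(x)\sum_{n<\ell}b_n\mathrm{He}_n(x)\Big|\Big\|_J\le(C\sqrt\ell/r)^\ell\le(C'\ell/N)^{\ell/4}.$$
Now apply (6.1).

(b) For even $k$ and $\boldsymbol\alpha=(\alpha,\dots,\alpha)$ we have $s(\boldsymbol\alpha)=1$. The trivial bound $|u_m|\le2^m$ gives $|U(\boldsymbol\alpha,it)|\ge2-e^{t^2}\ge1/2$ for $|t|\le1/2$. Keeping this one term in (4.3) gives $\|[Z(it)]_k\|_J^2\ge N^{-Ck}$ for $1/4\le t\le1/2$. The claim follows from Plancherel's identity,
$$\int\Sigma_k^2([x,x+\Delta])\,dx=\frac{D^2}{2\pi}\int\|[Z(it)]_k\|_J^2\,\frac{4\sin^2(\Delta t/2)}{t^2}\,dt.\qquad∎$$

## 7 Discussion and conclusions

At a fixed nonzero energy, the number variance splits into two nonnegative parts. The first comes from diagrams with at most $cN$ cross links. It follows the expansion of theorem 2 in windows of every small size, with the dilation as its leading term. The second comes from diagrams with more cross links. By (4.5) and (6.1), its relative size is smaller than any power of $N$ in the smooth windows of theorem 1. Any RMT contribution has to come from this second part.

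Three questions remain open.

1. We have not shown that the second part has the RMT form seen numerically in [3]. This would require control of the form factor at exponentially long times. Our argument stops at $T$ because the negative part of $\Phi$, of size $O(N^{-q/2})$, can then undo the initial decay in (5.6).
2. For the same reason, in sharp windows of length $O(N^{-1/2})$ we prove only the lower bound in (3.1), and only at distance at least $N^{-1/4}$ from the origin.
3. Our constants depend on $q$, so the double-scaled limit is not covered.

## A Three estimates in the Clifford algebra

In this appendix we prove lemma 6. The map $\sigma_j=1-2\Pi_j$ reverses the sign of $\gamma_j$ and is conjugation by a unitary. Put
$$\sigma_\mu=\prod_{j\in\mu}\sigma_j=\sum_{\beta\subset\mu}(-2)^{|\beta|}\Pi_\beta.$$

**Part (i).** Since $q$ is even, $O\Gamma_\alpha=\Gamma_\alpha\sigma_\alpha(O)$. Therefore
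$$[B,O]=-\sum_{1\le|\beta|\le q}(-2)^{|\beta|}(\Pi_\beta B)(\Pi_\beta O).\tag{A.1}$$
For signs $\epsilon_j$, consider $O(u)=\prod_j(1-u(1+\epsilon_j)\Pi_j)O$. This is a polynomial of degree at most $k$ in $u$. For $0\le u\le1$ each factor is a convex combination of $1$ and $\sigma_j$, so $\|O(u)\|\le\|O\|$. By Markov's inequality for derivatives of polynomials, the coefficient of $(-u)^b$,
$$F(\epsilon)=\sum_{|\beta|=b}\ \prod_{j\in\beta}(1+\epsilon_j)\,\Pi_\beta O,$$
has norm at most $(2k^2)^b\|O\|$. Its Walsh coefficients of degree $b$ are the $\Pi_\beta O$. Parseval's identity gives
$$\sum_{|\beta|=b}(\Pi_\beta O)^*(\Pi_\beta O)\le\mathbb E_\epsilon F^*F\le(2k^2)^{2b}\|O\|^2.$$
Now apply $\|\sum A_\beta A'_\beta\|\le\|\sum A_\beta A_\beta^*\|^{1/2}\|\sum A_\beta'^*A'_\beta\|^{1/2}$ to (A.1), separately for each $b$.

**Part (ii).** Let $B=\sum_{|\mu|=m}h_\mu X_\mu$ with real coefficients. We claim that
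$$\|B\|^2\le C_mN^{\lfloor m/2\rfloor}|h|^2.\tag{A.2}$$
Bounds of this kind are known [12], and we include a short induction. The case $m=0$ is clear. Up to a phase, $X_\beta\Pi_\beta B$ is an element of the same form, with length $m-|\beta|$ and coefficients $\pm h_\mu$ for $\mu\supset\beta$. The induction hypothesis therefore gives
$$\sum_{\beta\ne\emptyset}\|\Pi_\beta B\|^2\le C_mN^{\lfloor(m-1)/2\rfloor}|h|^2.\tag{A.3}$$
For even $m$, (A.2) follows from $mB=\sum_j\Pi_jB$ and Cauchy-Schwarz. For odd $m$ we have $BX_\mu=-X_\mu\sigma_\mu(B)$, so
$$2B^2=-\sum_{\beta\ne\emptyset}(-2)^{|\beta|}(\Pi_\beta B)^2,$$
and (A.2) follows again. Finally, (A.3) with $m=q$ gives $\nu(H(h))^2\le CN^{q/2-1}|h|^2/M$, which is (ii).

**Part (iii).** We use the method of Ahlswede and Winter [13]. Fix a set of $b$ positions in $\{1,\dots,q\}$. Let $H_\beta$ be the part of $H$ coming from those $\alpha$ whose entries at these positions, with $\alpha$ written in increasing order, form $\beta$. Summing $H_\beta$ over the $\binom qb$ choices of positions gives $\Pi_\beta H$. It is therefore enough to bound $\|\sum_\beta H_\beta^2\|$ for each choice.

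The $H_\beta$ are independent. Their variances $w_\beta=\langle\operatorname{tr}H_\beta^2\rangle$ satisfy $w_\beta\le q/N$ and $\sum_\beta w_\beta=1$. By Wick's theorem, $\langle H_\beta^{2n}\rangle$ is a multiple of the identity and is at most $(2n-1)!!\,w_\beta^n$. With $u=N/4q$, it follows that $\langle e^{uH_\beta^2}\rangle$ is a scalar bounded by $(1-2uw_\beta)^{-1/2}\le e^{2uw_\beta}$.

Repeated use of the Golden-Thompson inequality $\operatorname{Tr}e^{A+A'}\le\operatorname{Tr}e^Ae^{A'}$ now gives
$$\mathbb P\Big(\Big\|\sum_\beta H_\beta^2\Big\|>L\Big)\le e^{-uL}\Big\langle\operatorname{Tr}e^{u\sum_\beta H_\beta^2}\Big\rangle\le2^{N/2}e^{(2-L)u}.$$
Take $L$ large, and use a union bound over the finitely many choices of $b$ and of positions. ∎
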